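\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Es}{E_\star}
\newcommand{\Esh}{E_{\rm sh}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Concentrated states and shattering in spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized TAP landscape of a spherical spin glass is built from many orthogonal replicas, that is, from measures under which linear observables do not fluctuate. We ask which landscape arises, at zero temperature, if no Lipschitz observable may fluctuate. For every mixture $\nu$, we prove that the largest energy of such a measure with barycenter $m$ is asymptotically the energy at $m$ plus $\int_{|m|^2}^1\sqrt{\nu''}$, uniformly in $m$. The measure may depend on the disorder in any way.

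The upper bound comes from a decomposition of the whole sphere into bands. Call a set shattered if it consists of macroscopically separated clusters, each contained in a cap of a given size. For each size of cap, we find the exact energy at which the number of shattered sets needed to cover a superlevel set drops from exponential to bounded. Above this energy, every measure on the superlevel set gives most of its mass to a shattered set. Below it, some measure gives exponentially small mass to all of them. Without an external field, this energy tends to the algorithmic threshold as the caps grow to hemispheres. For the near-maximizers of the TAP free energy at a radius in Talagrand's optimality set, the critical size of the caps is determined by the connected components of that set.
\end{abstract}

\maketitle

\section{Introduction}

The approach of Thouless, Anderson and Palmer \cite{TAP} describes a mean-field spin glass by a function of the magnetization $m$. For spherical models, Subag \cite{FEL} gave this function a geometric meaning. He associated to $m$ the free energy of many replicas lying in a thin band around $m$ and nearly orthogonal relative to $m$. He then showed that, uniformly in $m$, this free energy is the Hamiltonian at $m$ plus a deterministic correction.

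Orthogonality of replicas is a weak form of the clustering property, which in physics defines a pure state by requiring that observables do not fluctuate. Indeed, let $\mu$ be a probability measure on the unit sphere with barycenter $m$ and covariance matrix $\Sigma$. Independent samples from $\mu$ satisfy
\[
\|\Sigma\|^2\le \E\big[((\sigma-m)\cdot(\sigma'-m))^2\big]=\tr\Sigma^2\le\|\Sigma\|.
\]
Thus the replicas are nearly orthogonal exactly when all \emph{linear} observables concentrate. Other observables can still fluctuate. Under the uniform measure on many orthogonal ground states, the distance to one half of them has variance of order one.

In this paper we ask what becomes of the landscape when \emph{all Lipschitz} observables are required to concentrate. We answer this at zero temperature for every spherical mixed $p$-spin model (Theorem \ref{thm:main}). The landscape is again the Hamiltonian plus a deterministic correction. The correction is now the algorithmic threshold of the model on the band, although no algorithm appears in the definition.

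The proof rests on a decomposition of the sphere into separated clusters (Theorem \ref{thm:dec}), which also settles a question about shattering. In many random optimization problems the uniform measure on good solutions breaks into clusters at a certain level \cite{ACO}. It has been proposed that a suitable bias of the measure can postpone this transition \cite{Baldassi,BRS}. For spherical spin glasses we determine how far it can be postponed, over all measures and for every size of the clusters (Theorem \ref{thm:shatter}). Lastly, we relate the results to the Parisi formula (Corollary \ref{cor:parisi}).

\subsection{The model and energy landscapes}

Let $\gamma_p\ge0$ decay exponentially in $p$, and let $\nu(t)=\sum_{p\ge1}\gamma_p^2t^p$. We write $S$ for the unit sphere of $\R^N$, $B_R$ for the closed ball of radius $R$ around the origin, and $B=B_1$. Define
\[
h(x)=\frac1{\sqrt N}\sum_{p\ge1}\gamma_p\sum_{i_1,\dots,i_p=1}^NJ^{(p)}_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p},
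\]
with i.i.d.\ standard Gaussian coefficients, so that $\E h(x)h(y)=\nu(x\cdot y)/N$. In the usual normalization, $h(x)=H_N(\sqrt Nx)/N$. For $q\in[0,1]$, the limit
\[
\Es(q)=\lim_{N\to\infty}\E\max_{|m|^2=q}h(m)
\]
exists \cite{ChenSen,JT}. We say that an event holds \emph{with overwhelming probability} (w.o.p.) if, for some $c>0$, its probability is at least $1-e^{-cN}$ for all large $N$. Constants may depend on $\nu$ and on the parameters fixed before them, but never on $N$.

For a probability measure $\mu$ with bounded support, let $\bar\mu$ be its barycenter and let
\[
\spr(\mu)=\sup\{\Var_\mu(\varphi):\ \varphi\text{ is $1$-Lipschitz}\}
\]
be its spread constant \cite{ABS}. The spread is at most $1$ for measures on $S$, and it is of order $1/N$ for the uniform measure.

\begin{defn}
A probability measure $\mu$ on $S$ is a \emph{$\kappa$-concentrated state at $m$} if $\spr(\mu)\le\kappa$ and $|\bar\mu-m|^2\le\kappa$. We denote by $\mathcal E_N(m,\kappa)$ the supremum of $\int h\,d\mu$ over all such measures.
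\end{defn}

The supremum is taken after the disorder is sampled, so there is no restriction on how $\mu$ depends on it. Set
\begin{equation}\label{eq:U}
U(m)=h(m)+\int_{|m|^2}^1\theta(t)\,dt,\qquad\theta=\sqrt{\nu''}.
\end{equation}

\begin{thm}[Landscape of concentrated states]\label{thm:main}
For every $\eps>0$ there are $C,\kappa_0>0$ such that w.o.p.
\[
|\mathcal E_N(m,\kappa)-U(m)|\le\eps\qquad\text{for all }m\in B\text{ and }C/N\le\kappa\le\kappa_0.
\]
Moreover, for every $m\in B$ the lower bound is achieved by a state satisfying $\Var_\mu(\varphi)\le\frac CN\int|\nabla\varphi|^2d\mu$ for all smooth $\varphi$ on $S$.
\end{thm}

For a mixture $\xi$ with $\xi'(0)=0$, write $\ALG(\xi)=\int_0^1\sqrt{\xi''}$. This is the energy reached by Subag's Hessian ascent \cite{Follow}. Huang and Sellke \cite{HS1,HS2} proved that no algorithm which is Lipschitz in the disorder does better. In \cite{FEL}, the correction at $|m|^2=q$ is an entropy term plus the free energy of the mixture
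\[
\nu_q(t)=\nu(q+(1-q)t)-\nu(q)-(1-q)\nu'(q)t.
\]
Its zero-temperature counterpart is the ground-state energy of $\nu_q$. The correction in \eqref{eq:U} is $\ALG(\nu_q)$.

In particular, if $\gamma_1=0$, the best Poincar\'e constant among nearly centered measures of mean energy at least $E$ has a sharp transition at $E=\ALG(\nu)$. Below this value it is of order $1/N$, as for the uniform measure. Above it, it is bounded away from zero. Some condition on the barycenter is necessary here, since a point mass at the ground state has no fluctuations.

The states which nearly achieve the supremum satisfy TAP equations.

\begin{cor}[TAP equations]\label{cor:TAP}
For every $\eps>0$ there is $\delta>0$ such that w.o.p.\ the following holds for all $m\in B$. If $\mu$ is a $\delta$-concentrated state at $m$ and $\int h\,d\mu\ge U(m)-\delta$, then
\[
\int|\nabla U(\sigma)-\nabla U(m)|^2\,d\mu(\sigma)\le\eps.
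\]
\end{cor}

For $\gamma_1=0$ and $m=0$, this reads $\nabla h(\sigma)\approx2\theta(1)\sigma$. The number $2\theta(1)$ is also the edge of the bulk spectrum of $\nabla^2h(\sigma)$ (Lemma \ref{lem:hess}). Hence every nearly optimal centered state lives on approximate critical points that are marginally stable.

\subsection{Shattering of superlevel sets}

As in \cite{FEL}, let
\[
{\rm Band}(m,\eps)=\{\sigma\in S:\ |(\sigma-m)\cdot m|\le\eps|m|\}.
\]
Our main structural result concerns all points of the sphere at once.

\begin{thm}[Decomposition into bands]\label{thm:dec}
For every $\eps\in(0,1)$ there are $n\ge1$ and $\ell>0$ such that w.o.p.\ there exist Borel sets $G_1,\dots,G_n\subset S$ with the following properties.
\begin{enumerate}
\item Every point belongs to at least $(1-\eps)n$ of the sets $G_i$.
\item Each $G_i$ is a finite union of Borel sets, called clusters, at mutual distance at least $\ell$.
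\item Each cluster $Q$ has a center $m\in B$ such that $Q\subset{\rm Band}(m,\eps)$ and $\sup_Qh\le U(m)+\eps$.
\end{enumerate}
\end{thm}

A cluster containing a point of high energy must have its center far from the origin, and is therefore contained in a small cap. This leads to the following notion.

\begin{defn}
Let $q\in(0,1)$ and $\ell>0$. A Borel subset of $S$ is \emph{$(q,\ell)$-shattered} if it is a union of clusters at mutual distance at least $\ell$, each contained in a cap $\{\sigma\in S:\sigma\cdot y\ge\sqrt q\}$ for some $y\in S$.
\end{defn}

Denote $L(E)=\{\sigma\in S:h(\sigma)\ge E\}$ and
\begin{equation}\label{eq:Esh}
\Esh(q)=\Es(q)+\int_q^1\theta(t)\,dt.
\end{equation}
We will see that $\Esh$ is continuous and non-decreasing on $[0,1]$.

\begin{thm}[Shattering threshold]\label{thm:shatter}
Let $q\in(0,1)$.
\begin{enumerate}
\item Let $E>\Esh(q)$ and $\eta>0$. There are $n$ and $\ell>0$ such that w.o.p.\ $L(E)$ is a union of $n$ sets which are $(q,\ell)$-shattered, and every probability measure on $L(E)$ gives mass at least $1-\eta$ to one of them.
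\item Let $E<\Esh(q)$ and $\ell>0$. There is $c>0$ such that w.o.p.\ some probability measure on $L(E)$ gives mass at most $e^{-cN}$ to every $(q,\ell)$-shattered set. In particular, at least $e^{cN}$ such sets are needed to cover $L(E)$.
\end{enumerate}
\end{thm}

If $\gamma_1=0$, then $\Esh(0)=\ALG(\nu)$. So above the algorithmic threshold, every measure on $L(E)$ shatters into caps of some size $q>0$. Below it, for no $q>0$ is this true. For the pure $p$-spin model $\nu(t)=t^p$ with $p\ge3$,
\[
\Esh(q)=q^{p/2}\Es(1)+(1-q^{p/2})E_\infty,\qquad E_\infty=2\sqrt{(p-1)/p}.
\]
For $E_\infty<E<\Es(1)$, the critical size of the caps is therefore
\[
q=\Big(\frac{E-E_\infty}{\Es(1)-E_\infty}\Big)^{2/p}.
\]

Shattering in spin glasses has been studied for the Gibbs measure by Ben Arous and Jagannath \cite{BAJ}, by El Alaoui, Montanari and Sellke \cite{EMS} for pure spherical models with large $p$, and by Gamarnik, Jagannath and K{\i}z{\i}lda\u{g} \cite{GJK} for Ising spins. For that one measure, such results give finer information than ours. Theorem \ref{thm:shatter} applies to all measures and all mixtures, and its threshold is exact. We do not claim that one shattered set covers $L(E)$, nor that the mass $\eta$ can be made exponentially small. We also do not treat the entropy of concentrated states.

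The closest earlier results are those of Huang and Sellke \cite{HS1,HS2}. They describe $\ALG(\nu)$ geometrically, as the energy above which $L(E)$ contains no densely branching ultrametric tree. Their proof in \cite{HS2} iterates the uniform concentration of \cite{FEL}. A Lipschitz function of a Gaussian vector produces such a tree when it is evaluated at correlated inputs. A general measure of small spread comes with no inputs to correlate, and our argument does not use trees. To our knowledge, it was not known that the same threshold governs the existence of separated clusters.

\subsection*{Remarks on methods of proof}
After a small modification, $U$ is strictly concave at every point of the ball in all but a bounded number of directions. These directions change from point to point. Apart from bounds on derivatives, the upper bounds use only this property, through the deterministic Proposition \ref{prop:round}. That proposition assigns to each point a center, in such a way that nearby points receive boundedly many centers in total.

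Its first step controls approximate critical points. It is related to an observation of Sellke \cite{Sellke}, who used the bounded number of non-concave directions of $h$ at energies above $E_\infty$ to prove low-degree hardness for pure models. Working with $U$ on the ball makes such a property available for all mixtures and energies. The second step is the main new ingredient. It is a recursion on the value of the function, which keeps each point in the band of its center and terminates by an energy increment argument in the style of \cite{FK}. The passage from centers to separated clusters is a standard device in coarse geometry \cite{BD,CTWY}.

The lower bounds use a randomized version of the Hessian ascent of \cite{Follow}. Random steps whose covariance is a smooth function of the Hessian were used by Jekel, Sandhu and Shi \cite{JSS} for the Sherrington--Kirkpatrick model. Except for the existence of $\Es(q)$, the results stated so far do not rely on the Parisi formula.

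\subsection{Connections to the Parisi formula}

Fix $\beta>0$, let $x_\beta$ be the Parisi distribution function, and set $f(t)=\beta\int_t^1x_\beta(s)\,ds$. Let $\mathcal S_\beta\subset[0,1)$ be the set of maximizers of the function $\phi$ defined by
\begin{equation}\label{eq:phi}
\phi(0)=0,\qquad\phi'(t)=\beta^2\Big(\nu'(t)-\int_0^t\frac{ds}{f(s)^2}\Big).
\end{equation}
Talagrand \cite{Tal} showed that this closed set contains the support of the Parisi measure. By \cite[Theorem 10]{FEL}, every $q\in\mathcal S_\beta$ is multi-samplable. The points of norm $\sqrt q$ which nearly achieve the total free energy in the TAP landscape are then, after rescaling, those of
\[
M(q,\eps)=\{\sigma\in S:\ h(\sqrt q\,\sigma)\ge\Es(q)-\eps\}
\]
with small $\eps$. These sets shatter exactly at the gaps of $\mathcal S_\beta$.

\begin{cor}\label{cor:parisi}
Let $0<q\in\mathcal S_\beta$, and let $q_-$ be the left endpoint of the connected component of $\mathcal S_\beta$ containing $q$. Let $r\in(0,1)$.
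\begin{enumerate}
\item If $r<q_-/q$, there are $\eps,\ell>0$ and $n$ such that w.o.p.\ $M(q,\eps)$ is a union of $n$ sets which are $(r,\ell)$-shattered.
\item If $r\ge q_-/q$, then for all $\eps,\ell>0$, w.o.p.\ exponentially many $(r,\ell)$-shattered sets are needed to cover $M(q,\eps)$.
\end{enumerate}
\end{cor}

\section{Uniform estimates on the Hamiltonian}

Fix radii $1<R_1<R_2<R_0\le2$ such that $\sum_p\gamma_pp^4R_0^p<\infty$. We define $h$ and $U$ on $B_{R_0}$ by the same formulas as above. Norms of matrices and tensors are operator norms, and $\lambda_1\ge\lambda_2\ge\cdots$ denote the eigenvalues of a symmetric matrix. The two lemmas in this section are essentially known, see \cite{Follow,Sellke}. We prove them in the form that we need.

\begin{lem}\label{lem:reg}
There is $C_0\ge2$, depending only on $\nu$, such that w.o.p.\ on $B_{R_0}$,
\[
|h|,\ |\nabla h|,\ \|\nabla^2h\|,\ \|\nabla^3h\|,\ |U|,\ |\nabla U|\le C_0,
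\]
and $\nabla U$ is $C_0$-Lipschitz.
\end{lem}

\begin{proof}
Take a $1/(2p)$-net of $S$ with at most $(5p)^N$ points. The norm of $J^{(p)}$ is at most twice its largest absolute value on $p$-tuples from the net. Therefore
\[
\mathbb P\big(\|J^{(p)}\|>6p\sqrt N\big)\le2(5p)^{pN}e^{-9p^2N/2}\le2e^{-2p^2N}.
\]
A union bound over $p$ gives the bounds on $h$. Next, $\nabla U(x)=\nabla h(x)-2\theta(|x|^2)x$. The function $r\mapsto\theta(r^2)$ is Lipschitz on $[0,R_0]$, since it is the $\ell^2$ norm of the sequence $(\gamma_p\sqrt{p(p-1)}\,r^{p-2})_{p\ge2}$. This gives the bounds on $U$.
\end{proof}

From now on we work on the event of Lemma \ref{lem:reg}.

\begin{lem}\label{lem:hess}
For every $\delta>0$ there are $k\ge1$ and $\alpha>0$ such that w.o.p., for all $x\in B_{R_0}$,
\[
\lambda_k(\nabla^2h(x))\le2\theta(|x|^2)+\delta,\qquad
\lambda_{\lceil\alpha N\rceil}(\nabla^2h(x))\ge2\theta(|x|^2)-\delta.
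\]
\end{lem}

\begin{proof}
Fix $x$. Differentiating the covariance shows that the compression of $\nabla^2h(x)$ to a hyperplane orthogonal to $x$ has the law of $\theta(|x|^2)W$. Here $W=(Z+Z^T)/\sqrt{2N}$, and $Z$ is a standard Gaussian matrix of size $N-1$. Let $t>0$.

The average of the $j$ largest eigenvalues of $W$ is the maximum of $\tr(WP)/j$ over orthogonal projections $P$ of rank $j$. It is thus a $\sqrt{2/(jN)}$-Lipschitz function of $Z$, and its mean is at most $\E\lambda_1(W)\le2$. By Gaussian concentration,
\[
\mathbb P(\lambda_j(W)>2+t)\le e^{-jNt^2/4}.
\]

Next let $\varphi:\R\to[0,1]$ be Lipschitz, equal to $0$ below $2-t$ and to $1$ above $2-t/2$. By the Hoffman--Wielandt inequality, $\frac1N\tr\varphi(W)$ is an $O(1/N)$-Lipschitz function of $Z$. By the semicircle law, its mean has a positive limit, say $2\alpha$. Hence at least $\alpha N$ eigenvalues of $W$ exceed $2-t$, except with probability $e^{-cN^2}$.

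Choose $t$ with $t\,\theta(R_0^2)\le\delta/2$. Choose a net of $B_{R_0}$ of size $e^{CN}$, fine enough that $\nabla^2h(x)$ and $2\theta(|x|^2)$ each change by at most $\delta/4$ when $x$ is moved to the net. Take $j$ with $jt^2/4>C+1$. A union bound and interlacing prove the lemma with $k=j+1$.
\end{proof}

\section{Centers for functions that are concave up to bounded codimension}

This section is deterministic. Let $0<a\le1\le L$, $k\ge1$ and $b\in\R$. Let $V$ be a $C^3$ function on $B_{R_0}$ such that:
\begin{itemize}
\item[(V1)] $|V|$, $|\nabla V|$, $\|\nabla^2V\|$ and $\|\nabla^3V\|$ are at most $L$;
\item[(V2)] $\lambda_{k+1}(\nabla^2V(x))\le-a$ for all $x$;
\item[(V3)] the set $\Omega=\{V\ge b\}$ is at distance at least $1/L$ from $\partial B_{R_0}$.
\end{itemize}
Call a map \emph{$(K,\ell)$-stable} if it takes at most $K$ values on every subset of its domain of diameter at most $\ell$. A stable map on a bounded set has finite range.

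\begin{prop}\label{prop:round}
For every $\eps>0$ there are $K$ and $\ell>0$, depending only on $(a,L,k,\eps)$, with the following property. For every $z\in B_2$ there is a $(K,\ell)$-stable map $\pi:\Omega\to\Omega$ such that for all $x\in\Omega$, with $m=\pi(x)$,
\[
V(m)\ge V(x)-\eps,\qquad|(x-m)\cdot m|\le\eps,\qquad|(x-m)\cdot z|\le\eps.
\]
\end{prop}

We fix the parameters
\[
r=\frac{\min\{\eps,a\}}{6L},\qquad\zeta=\frac{ar}8.
\]
For a linear subspace $Y$, let $P_Y$ be the orthogonal projection onto it, and let
\[
{\rm Crit}(Y)=\{x\in\Omega:\ |P_{Y^\perp}\nabla V(x)|\le\zeta\}.
\]
We first round the points of this set. It will be important that $r$ and $\zeta$ do not depend on the dimension of $Y$.

\begin{lem}\label{lem:crit}
If $\dim Y\le d$, there is an $(M_d,r)$-stable map $\pi_Y:{\rm Crit}(Y)\to\Omega$ with $|\pi_Y(x)-x|\le r$, where $M_d=(1+72L/a)^{k+d}$.
\end{lem}

\begin{proof}
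Let $\mathcal N$ be a maximal $r$-separated subset of ${\rm Crit}(Y)$, and let $\pi_Y(x)$ be a point of $\mathcal N$ nearest to $x$. A set of diameter at most $r$ is mapped into a ball of radius $3r$ around some $x_0\in\mathcal N$. We bound the number of points of $\mathcal N$ in this ball.

Let $W$ be spanned by the top $k$ eigenvectors of $\nabla^2V(x_0)$. By (V1) and (V2), $\nabla^2V(x_0)\preceq-aI+2LP_W$. Since $3rL\le a/2$, we have $\nabla^2V\preceq-\frac a2I+2LP_W$ at all points of $B_{R_0}$ within distance $3r$ of $x_0$.

Let $x\ne x'$ be points of $\mathcal N$ in the ball, and put $w=x-x'$. Since both lie in ${\rm Crit}(Y)$,
\[
-2\zeta|w|-L|w|\,|P_Yw|\le\big(\nabla V(x)-\nabla V(x')\big)\cdot w\le-\frac a2|w|^2+2L|P_Ww|^2.
\]
Dividing by $|w|\ge r$ gives $ar/2\le2\zeta+3L|P_{Y+W}w|$, and so $|P_{Y+W}w|\ge ar/(12L)$. The projections of our points to $Y+W$ are therefore $ar/(12L)$-separated. They lie in a ball of radius $3r$ in a space of dimension at most $k+d$. By comparing volumes, there are at most $M_d$ of them.
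\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
Set
\[
t=L^{-2},\qquad\eta=\frac{t\zeta^2}2,\qquad J=\Big\lceil\frac{3L}\eta\Big\rceil,\qquad\rho=\frac\eps{2J},\qquad T=\Big\lceil\frac{4L^2}{\rho^2}\Big\rceil.
\]
Let $\Omega_j=\{x\in\Omega:V(x)>L-j\eta\}$, so that $\Omega_0$ is empty and $\Omega_J=\Omega$. By induction on $j$, we construct a $(K_j,\ell_j)$-stable map $\pi_j:\Omega_j\to\Omega$ such that $m=\pi_j(x)$ satisfies
\begin{equation}\label{eq:ind}
V(m)\ge V(x)-Lr,\quad|(x-m)\cdot m|\le2r+j\rho,\quad|(x-m)\cdot z|\le2r.
\end{equation}
The proposition then holds with $\pi=\pi_J$. We start from the empty map, with $K_0=1$ and $\ell_0=r$.

\smallskip\noindent\emph{Definition of $\pi_{j+1}$.} Let $x\in\Omega_{j+1}$ and $Y_0=\R z$. In round $i=0,1,\dots$, put $u_i=P_{Y_i^\perp}\nabla V(x)$ and proceed as follows.
\begin{itemize}
\item[(a)] If $|u_i|\le\zeta$, stop and output $\pi_{Y_i}(x)$.
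\item[(b)] Otherwise let $x_i=x+tu_i$ and $m_i=\pi_j(x_i)$. If $|u_i\cdot m_i|\le\rho$, stop and output $m_i$.
\item[(c)] Otherwise set $Y_{i+1}=Y_i+\R m_i$ and go to the next round.
\end{itemize}
We check that $m_i$ is defined in (b). Since $|tu_i|\le1/L$, the point $x_i$ is in $B_{R_0}$ by (V3). Moreover,
\[
V(x_i)\ge V(x)+t|u_i|^2-\tfrac L2t^2|u_i|^2\ge V(x)+\eta,
\]
so $x_i\in\Omega_j$.

\smallskip\noindent\emph{Termination.} In case (c) we have $u_{i+1}=P_{Y_{i+1}^\perp}u_i$, with $m_i\in Y_{i+1}$ and $|m_i|\le2$. Hence
\[
|u_i|^2-|u_{i+1}|^2=|P_{Y_{i+1}}u_i|^2\ge\frac{(u_i\cdot m_i)^2}{|m_i|^2}>\frac{\rho^2}4.
\]
As $|u_0|\le L$, the procedure stops in some round $i\le T$. In particular, $\dim Y_i\le T+1$.

\smallskip\noindent\emph{The bounds \eqref{eq:ind}.} An output of type (a) is within distance $r$ of $x$, so it satisfies them. For an output of type (b), the induction hypothesis at $x_i$ gives $V(m_i)\ge V(x_i)-Lr\ge V(x)-Lr$. Since $u_i\perp z$, we have $(x-m_i)\cdot z=(x_i-m_i)\cdot z$. Finally,
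\[
|(x-m_i)\cdot m_i|\le|(x_i-m_i)\cdot m_i|+t|u_i\cdot m_i|\le2r+(j+1)\rho.
\]

\smallskip\noindent\emph{Stability.} Let $A\subset\Omega_{j+1}$ have diameter at most $\ell_{j+1}=\ell_j/2\le r$. Consider the points of $A$ that reach round $i$ with a given subspace $Y_i=Y$. By Lemma \ref{lem:crit}, those in case (a) have at most $M_{T+1}$ outputs. The map $x\mapsto x+tP_{Y^\perp}\nabla V(x)$ is $2$-Lipschitz, so for the other points $m_i$ takes at most $K_j$ values.

It follows by induction on $i$ that $Y_i$ takes at most $K_j^i$ values on $A$. The total number of outputs on $A$ is therefore at most
\[
K_{j+1}=(T+1)K_j^T(K_j+M_{T+1}).\qedhere
\]
\end{proof}

\section{Decomposition into clusters: proof of Theorem \ref{thm:dec}}

We prove a version of the theorem on a slightly larger ball, with an additional direction $z$ that will be needed in Section \ref{sec:main}.

\begin{prop}\label{prop:dec}
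For every $\eps\in(0,1)$ there are $n$ and $\ell>0$ such that w.o.p.\ the following holds. For every $z\in B_2$ there are Borel sets $G_1,\dots,G_n\subset B_{R_1}$ satisfying (1) and (2) of Theorem \ref{thm:dec} on $B_{R_1}$, and each cluster $Q$ has a center $m\in B_{R_0}$ such that for all $x\in Q$,
\begin{equation}\label{eq:center}
U(x)\le U(m)+\eps,\qquad|(x-m)\cdot m|\le\eps,\qquad|(x-m)\cdot z|\le\eps.
\end{equation}
\end{prop}

\begin{proof}
Let $\delta=\eps/26$. Choose a smooth non-random function $\psi$ on $[0,R_0^2]$ such that
\begin{gather*}
\psi(1)=0,\qquad\psi(R_2^2)<-2C_0-1,\\
\psi'\le-\theta-\delta\ \text{ on }[0,R_0^2],\qquad\psi'\ge-\theta-2\delta\ \text{ on }[0,R_1^2].
\end{gather*}
This is possible since $\theta$ is continuous and $\psi'$ may be as negative as we like beyond $R_1^2$. Put $V(x)=h(x)+\psi(|x|^2)$ and $b=-C_0-1$. Then $|V-U|\le6\delta$ on $B_{R_1}$, $V\le U+6\delta$ on $B_{R_0}$, and
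\[
B_{R_1}\subset\{V\ge b\}\subset B_{R_2}.
\]
So (V1) and (V3) hold for some $L=L(\nu,\delta)$. Furthermore,
\[
\nabla^2V(x)=\nabla^2h(x)+2\psi'(|x|^2)I+4\psi''(|x|^2)xx^T.
\]
The last term has rank at most one. By Lemma \ref{lem:hess}, (V2) holds w.o.p.\ with $a=\delta$ and $k=k(\nu,\delta)$.

Let $\pi$ be the $(K,\ell_*)$-stable map given by Proposition \ref{prop:round} with accuracy $\delta$. We may assume that $C_0\ell_*\le\eps/2$. For $m$ in its finite range, let $F_m=\pi^{-1}(m)\cap B_{R_1}$. The points $x\in F_m$ satisfy \eqref{eq:center} with $13\delta=\eps/2$ in place of $\eps$. Hence all points of $B_{R_1}$ within distance $\ell_*/3$ of $F_m$ satisfy \eqref{eq:center}.

Put $n=\lceil K/\eps\rceil$ and $\ell=\ell_*/(3n)$. For $x\in B_{R_1}$ and $0\le i\le n$, define
\[
\mathcal L_i(x)=\{m:\ \dist(x,F_m)\le i\ell\}.
\]
These sets are non-empty and increase with $i$. By stability, $|\mathcal L_n(x)|\le K$. For $1\le i\le n$ let
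\[
G_i=\{x\in B_{R_1}:\ \mathcal L_{i-1}(x)=\mathcal L_i(x)\}.
\]
Each $x$ fails to belong to $G_i$ for at most $K-1\le\eps n$ indices, which proves (1).

Define the clusters of $G_i$ to be the level sets of $\mathcal L_i$ on $G_i$. They are Borel and finite in number. If $x,x'\in G_i$ and $|x-x'|\le\ell$, then $\mathcal L_i(x)=\mathcal L_{i-1}(x)\subset\mathcal L_i(x')$, and by symmetry $\mathcal L_i(x)=\mathcal L_i(x')$. This proves (2). As the center of a cluster we take any element of the common value of $\mathcal L_i$ on it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
Apply Proposition \ref{prop:dec} with $z=0$ and accuracy $\delta^2$, and intersect the sets with $S$, where $U=h$. The center $m$ of a non-empty cluster satisfies $|m|^2\le|m|+\delta^2$, and so $|m|\le1+\delta^2$. If $|m|>1$ we replace $m$ by $m/|m|$, and if $|m|\le\delta$ we replace it by $0$. In all cases the cluster is contained in ${\rm Band}(m,2\delta)$, and $U(m)$ has changed by at most $C_0\delta$. It remains to take $\delta$ small.
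\end{proof}

\section{\label{sec:main}Computation of the landscape: proofs of Theorem \ref{thm:main} and Corollary \ref{cor:TAP}}

We will use the following observation twice. Suppose that a set of mass $w$ is a finite union of clusters at mutual distance at least $\ell$, each of mass at most $w/2$. Then
\begin{equation}\label{eq:split}
\text{there are two sets of mass at least $w/4$ at distance at least $\ell$.}
\end{equation}
Indeed, add clusters in decreasing order of mass until the total reaches $w/4$. The total is then at most $w/2$, and the remaining clusters form the second set.

\subsection{The upper bound}
Although $U$ is not concave, it satisfies Jensen's inequality for concentrated measures.

\begin{prop}\label{prop:jensen}
For every $\eps>0$ there is $\kappa>0$ such that w.o.p.\ every probability measure $\mu$ on $B_{R_1}$ with $\spr(\mu)\le\kappa$ satisfies
\[
\int U\,d\mu\le U(\bar\mu)+\eps.
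\]
\end{prop}

\begin{proof}
Apply Proposition \ref{prop:dec} with accuracy $\delta\le1/2$ and $z=\bar\mu$. The constants $n$ and $\ell$, and the event on which the proposition holds, do not depend on $z$. By property (1), some $G_i$ has mass at least $1/2$.

Suppose that all clusters of $G_i$ have mass less than $1/4$. By \eqref{eq:split}, there are sets $A,A'$ of mass at least $1/8$ at distance at least $\ell$. Then
\[
\Var_\mu(\dist(\cdot,A))\ge\mu(A)\mu(A')\ell^2\ge\ell^2/64.
\]
So if $\kappa<\ell^2/64$, some cluster $Q$ has mass at least $1/4$.

Let $m$ be its center, let $\mu_Q$ be $\mu$ conditioned on $Q$, and let $z_Q$ be the barycenter of $\mu_Q$. By Cauchy--Schwarz, for every $1$-Lipschitz $\varphi$,
\[
\Big|\int\varphi\,d\mu_Q-\int\varphi\,d\mu\Big|\le2\sqrt\kappa.
\]
In particular, $|z_Q-z|\le2\sqrt\kappa$. Averaging the last two bounds of \eqref{eq:center} over $\mu_Q$ gives $|(z_Q-m)\cdot(z-m)|\le2\delta$. Since $|z-m|\le4$, we obtain $|z-m|^2\le2\delta+8\sqrt\kappa$. Consequently,
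\begin{align*}
\int U\,d\mu&\le\int U\,d\mu_Q+2C_0\sqrt\kappa\le U(m)+\delta+2C_0\sqrt\kappa\\
&\le U(z)+C_0(2\delta+8\sqrt\kappa)^{1/2}+\delta+2C_0\sqrt\kappa.
\end{align*}
Choose first $\delta$ and then $\kappa$ small.
\end{proof}

\subsection{The lower bound}

\begin{prop}\label{prop:state}
For every $\eps>0$ there are $n$ and $C$ such that w.o.p.\ the following holds. For every $m\in B$ there is a $C$-Lipschitz map from the product $S^n$ of $n$ copies of $S$ to $S$, under which the image $\mu$ of the uniform measure satisfies
\[
|\bar\mu-m|\le C/\sqrt N,\qquad\int h\,d\mu\ge U(m)-\eps.
\]
\end{prop}

\begin{proof}
Let $\delta=\eps/4$, and let $\alpha$ be given by Lemma \ref{lem:hess}. Choose $t>0$ with $\log(1/\alpha)\le2t\delta$. Write $\tau=\frac1N\tr$, and for $x\in B$ let
\[
A(x)=\nabla^2h(x),\qquad\Gamma(x)=\frac{e^{tA(x)}}{\tau(e^{2tA(x)})^{1/2}}.
\]
By Lemma \ref{lem:reg} and Duhamel's formula, $\Gamma$ is bounded and Lipschitz in operator norm, with constants that do not depend on $N$. Clearly $\tau(\Gamma^2)=1$. The function $s\mapsto\log\tau(e^{sA})$ is convex and vanishes at $0$. Together with Lemma \ref{lem:hess}, this gives
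\begin{equation}\label{eq:gain}
\tau\big(A(x)\Gamma(x)^2\big)\ge\frac1{2t}\log\tau(e^{2tA(x)})\ge2\theta(|x|^2)-2\delta.
\end{equation}

Let $q=|m|^2$ and $s=(1-q)/n$. Let $g_0,\dots,g_{n-1}$ be independent and uniform on $S$, and let $\Pi$ be the nearest-point projection onto $B$. Define $x_0=m$ and
\[
v_j=\Gamma(x_j)g_j,\qquad y_j=x_j+\sqrt s\,v_j,\qquad x_{j+1}=\Pi y_j.
\]
Then $x_n$ is a Lipschitz function of $(g_j)$, with a constant that does not depend on $N$ or $m$.

In the rest of the proof $\E$ averages over $(g_j)$ only. We write $X\simeq X'$ if $\E|X-X'|=O(N^{-1/2})$, uniformly in $m$. Fix a unit vector $e\perp m$. Given $x_j$, the vector $v_j$ has mean zero, and $v_j\cdot Mv_j$ has mean $\tau(M\Gamma(x_j)^2)$ for any fixed matrix $M$. The conditional variances of $x_j\cdot v_j$, $e\cdot v_j$ and $|v_j|^2$ are $O(1/N)$.

Thus $|y_j|^2\simeq|x_j|^2+s$. Since $|\Pi y|^2=\min\{|y|^2,1\}$ and $q+ns=1$, induction on $j$ gives $|x_j|^2\simeq q+js$ and $x_{j+1}\simeq y_j$. It follows that
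\begin{equation}\label{eq:end}
|\E x_n-m|=O(N^{-1/2}),\qquad e\cdot x_n\simeq0,\qquad|x_n|\simeq1.
\end{equation}

The increment $w_j=x_{j+1}-x_j$ satisfies $w_j\simeq\sqrt s\,v_j$ and $|w_j|\le\sqrt s\,|v_j|$. Also $|v_j|$ is bounded and $|v_j|^2\simeq1$, so $\E|v_j|^3\to1$. Taylor's formula and \eqref{eq:gain} yield
\[
\E h(x_{j+1})\ge\E h(x_j)+s\big(\theta(q+js)-\delta\big)-C_0s^{3/2}-o(1),
\]
where $o(1)$ tends to $0$ with $N$, uniformly in $m$. We sum over $j$ and use that $\theta$ is non-decreasing, to get
\[
\E h(x_n)\ge U(m)-\delta-\theta(1)/n-C_0/\sqrt n-o(1).
\]
Fix $n$ so that the right-hand side is at least $U(m)-3\delta$ for large $N$.

It remains to move $x_n$ to the sphere. For $x\in B$, put $x'=x-(e\cdot x)e$ and
\[
\Psi(x)=\frac{x'+(1-|x'|)e}{|x'+(1-|x'|)e|}.
\]
The denominator is at least $1/\sqrt2$, so $\Psi:B\to S$ is Lipschitz with an absolute constant. It fixes every point of $S\cap e^\perp$, so $\Psi(x_n)\simeq x_n$ by \eqref{eq:end}. The law $\mu$ of $\Psi(x_n)$ has the required properties.
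\end{proof}

The uniform measure on $S^n$ satisfies Poincar\'e and logarithmic Sobolev inequalities with constants of order $1/N$, see \cite{Ledoux}. Hence, for some $C',c'>0$, the measure $\mu$ of Proposition \ref{prop:state} satisfies the Poincar\'e inequality with constant $C'/N$ and has spread at most $C'/N$. In addition, for every $1$-Lipschitz $\varphi$ and $t>0$,
\begin{equation}\label{eq:conc}
\mu\Big(\Big|\varphi-\int\varphi\,d\mu\Big|\ge t\Big)\le2e^{-c'Nt^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound and the last assertion follow from Proposition \ref{prop:state} and the preceding remarks. For the upper bound, let $\mu$ be a $\kappa$-concentrated state at $m$ with $\kappa\le\kappa_0$. If $\kappa_0$ is small, Proposition \ref{prop:jensen} gives
\[
\int h\,d\mu=\int U\,d\mu\le U(\bar\mu)+\eps/2\le U(m)+C_0\sqrt{\kappa_0}+\eps/2\le U(m)+\eps.\qedhere
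\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:TAP}]
Let $F(x)=\nabla U(x)-\nabla U(m)$ and $\bar F=\int F\,d\mu$. For $0<t\le(R_1-1)/(2C_0)$, the map $x\mapsto x+tF(x)$ is $2$-Lipschitz and sends $B$ into $B_{R_1}$. The image of $\mu$ has spread at most $4\delta$ and barycenter $\bar\mu+t\bar F$. If $\delta$ is small in terms of $t$, Proposition \ref{prop:jensen} with accuracy $t^2$ gives
\[
\int U(\sigma+tF(\sigma))\,d\mu\le U(m+t\bar F)+C_0\sqrt\delta+t^2.
\]
We expand both sides to first order in $t$, using that $\nabla U$ is Lipschitz. Since $\int U\,d\mu\ge U(m)-\delta$, we obtain
\[
t\int|F|^2d\mu=t\int\nabla U\cdot F\,d\mu-t\,\nabla U(m)\cdot\bar F\le\delta+C_0\sqrt\delta+Ct^2,
\]
where $C$ depends only on $\nu$. Choose first $t$ and then $\delta$ small.
\end{proof}

\section{The shattering threshold: proof of Theorem \ref{thm:shatter}}

\begin{lem}\label{lem:Esh}
The function $\Esh$ is continuous and non-decreasing on $[0,1]$. For every $\eps>0$, w.o.p.
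\[
\sup_{q\in[0,1]}\Big|\max_{|m|^2=q}U(m)-\Esh(q)\Big|\le\eps.
\]
\end{lem}

\begin{proof}
For each fixed $q$, the bound follows from the Borell--TIS inequality. By Lemma \ref{lem:reg}, the maximum is a $C_0$-Lipschitz function of $\sqrt q$. This gives the continuity of $\Esh$ and, by passing to a finite grid, the uniformity in $q$.

Let $q<q'$. The process $x\mapsto h(\sqrt{q'}x)$ is the Hamiltonian of the mixture $\nu(q'\,\cdot)$. Apply Proposition \ref{prop:state} to it, with $m$ its maximizer on the sphere of squared radius $q/q'$. After a change of variables, this gives $\Es(q')\ge\Es(q)+\int_q^{q'}\theta$, that is, $\Esh(q')\ge\Esh(q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shatter}]
(1) Choose $q'\in(q,1)$ with $E>\Esh(q')$. Then choose $0<\eps<\min\{\eta,1\}$ such that
\[
E-\eps>\Esh(q')+\eps,\qquad\sqrt{q'}-\eps\ge\sqrt q.
\]
Let $G_1,\dots,G_n$ be given by Theorem \ref{thm:dec}. If a cluster meets $L(E)$, its center satisfies $U(m)\ge E-\eps$. By Lemma \ref{lem:Esh}, this forces $|m|^2>q'$. Every point $\sigma$ of the cluster then satisfies
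\[
\sigma\cdot m/|m|\ge|m|-\eps\ge\sqrt q.
\]
So the sets $G_i\cap L(E)$ are $(q,\ell)$-shattered, and they cover $L(E)$. Under any probability measure on $L(E)$, their average mass is at least $1-\eps$.

(2) Choose $q'<q$ and $\eps>0$ with $\Esh(q')\ge E+3\eps$. Let $m$ maximize $h$ on $\{|m|^2=q'\}$, and let $\mu$ be given by Proposition \ref{prop:state}. By Lemma \ref{lem:Esh}, w.o.p.\ $\int h\,d\mu\ge E+\eps$. Hence $\mu(L(E))\ge1/2$ by \eqref{eq:conc}. For every $y\in S$ we have $\bar\mu\cdot y\le\sqrt{q'}+o(1)$. By \eqref{eq:conc} again, every cap $\{\sigma\cdot y\ge\sqrt q\}$ has mass at most $e^{-c_1N}$, for some $c_1>0$.

Let $G$ be $(q,\ell)$-shattered. It has finitely many clusters, and we may replace them by their closures. Put $w=\mu(G)$. If $w\ge2e^{-c_1N}$, then \eqref{eq:split} gives sets $A,A'$ of mass at least $w/4$ at distance at least $\ell$. On one of these two sets, $\dist(\cdot,A)$ differs from its mean by at least $\ell/2$. By \eqref{eq:conc}, $w/4\le2e^{-c'N\ell^2/4}$. In either case $w$ is exponentially small, uniformly in $G$. The measure $\mu$ conditioned on $L(E)$ therefore has the required property.
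\end{proof}

\section{Relations to Parisi's formula: proof of Corollary \ref{cor:parisi}}

We recall two results. By \cite{ChenSen,JT}, the ground-state energy of a mixture $\xi$ is the infimum of
\begin{equation}\label{eq:P0}
\frac12\Big(\xi'(0)F(0)+\int_0^1\Big(\xi''(t)F(t)+\frac1{F(t)}\Big)dt\Big)
\end{equation}
over the functions $F(t)=c+\int_t^1\alpha(u)\,du$. Here $c>0$, and $\alpha\ge0$ is non-decreasing, right-continuous and integrable. By \cite[Proposition 11]{FEL}, if $0<s\in\mathcal S_\beta$, then for $\xi=\nu(s\,\cdot)$ the infimum is attained at $F(t)=f(st)/s$.

This function $F$ is admissible for every $s\in(0,1)$, and the value of \eqref{eq:P0} at it is
\[
I(s)=\frac12\Big(\nu'(0)f(0)+\int_0^s\Big(\nu''(t)f(t)+\frac1{f(t)}\Big)dt\Big).
\]
Hence $\Es\le I$ on $[0,1)$, with equality on $\mathcal S_\beta\setminus\{0\}$.

\begin{lem}\label{lem:interval}
Let $0<s<q$ and $q\in\mathcal S_\beta$. Then $\Es(q)\ge\Es(s)+\int_s^q\theta$, with equality if and only if $[s,q]\subset\mathcal S_\beta$.
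\end{lem}

\begin{proof}
By the above and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\Es(q)-\Es(s)\ge I(q)-I(s)=\frac12\int_s^q\Big(\nu''f+\frac1f\Big)\ge\int_s^q\theta.
\end{equation}
The second inequality is an equality if and only if $\nu''=f^{-2}$ on $[s,q]$. By \eqref{eq:phi}, this means that $\phi$ is affine on $[s,q]$. Since $q$ is an interior maximizer of $\phi$, we have $\phi'(q)=0$. So $\phi$ is affine on $[s,q]$ if and only if it is constant there, that is, if and only if $[s,q]\subset\mathcal S_\beta$. In that case $\Es(s)=I(s)$, and the first inequality in \eqref{eq:amgm} is an equality as well.
\end{proof}

To prove the corollary, note that $M(q,\eps)$ is the superlevel set at energy $\Es(q)-\eps$ of the model with mixture $\nu(q\,\cdot)$. For this model, the threshold \eqref{eq:Esh} at $r$ is
\[
\Es(rq)+\int_{rq}^q\theta(t)\,dt.
\]
By Lemma \ref{lem:interval}, it equals $\Es(q)$ if $rq\ge q_-$, and it is strictly smaller if $rq<q_-$. In the first case, part (2) of Theorem \ref{thm:shatter} applies for every $\eps>0$. In the second case, part (1) applies for small $\eps$.\qed

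\end{document}
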